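# Neural Operators Discover Analytic Clusters from $d+1$ Point Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators can represent clusters of functions, but representing a cluster is not the same as finding it. We prove that sampling-based neural operators can be trained, without labels, to find the classes generated by $K$ unknown analytic models, such as parametric ODEs or PDEs. The classes may be disconnected, tangent or nested. If the models are distinct and have at most $d$ parameters, then $d+1$ generic point samples per function determine the classes, and $d$ samples do not suffice in general. Under Gaussian noise of any unknown level, the trained operator attains the Bayes error in the limit.

For exact samples of regular models, $N$ unlabeled functions give error $\exp(-cN^{1/d})$. This is optimal up to the value of $c$, even if labels are provided. A polynomial-time algorithm attains this rate and eventually labels the whole training set correctly. As an illustration, six random observation times suffice for the families of the ODE-6 benchmark.

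## 1. Introduction

The theory of operator learning is mostly a theory of regression. Li, Lara Benitez, Hong, Kratsios, McNicholas and de Hoop [1] recently extended it to clustering. They showed that the cells of given $K$-means centers in a reproducing kernel Hilbert space (RKHS) are upper Kuratowski limits of decision regions of sampling-based neural operators (SNOs). Their experiments suggest much more: an SNO trained on unlabeled trajectories sorts them by governing equation, although the classes are non-convex and disconnected. Their theorem does not explain this, since it takes the clusters as given and involves no training data.

There is a real obstruction. Suppose that the data are uniform on three parallel segments and that $K=2$. Any two of the segments lie on a common smooth curve, so three different clusterings produce the same unlabeled data. Thus even $C^\infty$ regularity does not make disconnected classes learnable.

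Solutions of analytic differential equations, however, depend analytically on their parameters, and a small piece of an analytic family determines the rest. We show that this rigidity makes the clusters learnable without any knowledge of the equations.

- **Sensors.** Almost any $d+1$ sampling points identify distinct families with at most $d$ parameters, and this number is sharp (Theorem 1).
- **Noise.** An SNO trained on noisy unlabeled samples attains the Bayes error. Singular families and families with infinitely many parameters are allowed (Theorem 2).
- **Rate.** For exact samples of regular families, the minimax error is $\exp(-\Theta(N^{1/d}))$, with or without labels (Theorems 3 and 4).
- **Computation.** This rate and exact recovery are attained in polynomial time (Theorem 5).

We assume no margin, no angle condition at intersections, no connectedness and no lower bound on densities.

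### 1.1 Problem Formulation

Let $\mathcal H$ be a real RKHS on $\mathcal X=[0,1]^q$ with a continuous, strictly positive definite kernel $\kappa$, for example a Sobolev space of order greater than $q/2$. Write $Q_n=[-1,1]^n$ and $\Theta=[-1,1]^{\mathbb N}$, and let $\pi$ denote the uniform probability measure on either set.

Class $k\in\{1,\dots,K\}$ is given by a map $F_k:\Theta\to\mathcal H$ and a bounded function $\rho_k\ge0$. The weights $\int\rho_k\,d\pi$ are positive and sum to one. Labels and parameters $(\ell_i,\theta_i)$ are drawn independently with $\mathbb P(\ell_i=k,\theta_i\in d\theta)=\rho_k(\theta)\pi(d\theta)$, and
$$u_i=F_{\ell_i}(\theta_i),\qquad i=1,\dots,N.$$
The true cluster $C_k\subset\mathcal H$ is the support of $(F_k)_\#(\rho_k\pi)$.

Fix distinct *sensors* $(x_s)_{s\le S}$ in $\mathcal X$, where $S\le\infty$, and put
$$Eu=(u(x_s))_{s\le S},\qquad \nu_k=(EF_k)_\#(\rho_k\pi).$$
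The learner receives $K$ and exact or noisy copies of $Eu_1,\dots,Eu_N$.

As in [1], an SNO is a ReLU network $\hat f$ with $K$ outputs, applied to finitely many point values. It predicts a label with the largest output. Its error $\operatorname{err}(\hat f)$ is the probability of mislabeling a fresh observation, minimized over renumberings of the outputs.

### 1.2 Outline

Section 2 introduces analytic classes and the training rules. Section 3 states the main results, and Section 4 applies them to ODE-6. Section 5 discusses related work, and Section 6 concludes. Proofs are in Appendix A and the algorithm is in Appendix B.

## 2. Learning Analytic Clusters in Hilbert Spaces

Throughout, $|\cdot|$ is the maximum norm and $D(y,r)$ is the complex polydisc with center $y$ and radius $r$.

### 2.1 Structure of Analytic Classes

For an integer $b\ge1$, let $Z_b$ be the space of complex sequences with norm $\sum_j j^{-1-1/b}|\zeta_j|$. The set $\Theta$ is compact in $Z_b$. Let $O_b$ be its open $1/b$-neighborhood, which is convex.

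**Definition 1 (Analytic Families).** Let $\mathcal G_b$ be the set of maps $\Theta\to\mathcal H$ that extend holomorphically to $O_b$, with values of norm at most $b$ in the complexification of $\mathcal H$. An *analytic family* is an element of some $\mathcal G_b$.

We assume from now on that $F_1,\dots,F_K$ are analytic families. This covers the usual setting of parametric PDEs [2], in which a holomorphic solution operator acts on a random field $a_0+\sum_j\theta_j\psi_j$ with $\|\psi_j\|=O(j^{-1-\alpha})$ for some $\alpha>0$.

Call a non-constant family $F$ *finite-parameter* if it depends on finitely many coordinates and $F(\theta)(x)$ is jointly real-analytic for $\theta$ near the parameter cube and $x\in(0,1)^q$. An example is any observed coordinate of an analytic parametric ODE whose solutions exist on the whole time interval.

The *dimension* of such a family is the largest rank $n$ of $DF(\theta)$. A *chart* is a real-analytic function $A(z,x)$ on $V\times(0,1)^q$, where $V\subset\mathbb R^n$ is a ball, such that $\{A(z,\cdot):z\in V\}$ is the image under $F$ of a non-empty open set of parameters.

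**Definition 2 (Distinct Families).** Two finite-parameter families of equal dimension are *linked* if a chart of one is an analytic continuation of a chart of the other, in the variables $(z,x)$, along a complex path on which $x$ is constant. Families that are not linked, including those of different dimensions, are *distinct*.

Thus two families are distinct unless they are pieces of one model. Differential equations give a convenient test. A *law* is an equation $P(x,(\partial^\alpha u(x))_{|\alpha|\le m})\equiv0$ with $P$ entire. It *separates* two families if it holds for all members of exactly one of them.

**Proposition 1.** *Finite-parameter families separated by a law are distinct.*

The learner never needs to know such a law.

### 2.2 Resolving Classes via Point Samples

Sampling could destroy distinctness. It is not enough that the sampled classes stay disjoint, because one of them might become an analytic continuation of another. The following condition excludes this.

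**Definition 3 (Resolving Sensors).** The sensors *resolve* the classes if, for every analytic family $G$, the measure $(EG)_\#\pi$ is mutually singular with all but at most one of $\nu_1,\dots,\nu_K$.

### 2.3 Training Sampling-Based Neural Operators without Labels

Both training rules replace the centers of $K$-means by analytic decoders and select the simplest decoders that explain the data.

**Rule I (Gaussian noise).** The data $y_i$ are the vectors $Eu_i$ with independent $N(0,\sigma^2)$ noise in each coordinate, where $\sigma>0$ is unknown.

A *model of budget $b$* consists of decoders $G_1,\dots,G_K\in\mathcal G_b$, functions $0\le\rho'_k\le b$ with total integral one, and a noise level $\sigma'\in[1/b,b]$. Enumerate the finitely supported rational vectors in $\mathbb R^S$ as $\xi_1,\xi_2,\dots$, allowing repetitions, with $\xi_l$ supported in the first $l$ coordinates. Accept a model if its characteristic function is within $N^{-1/3}$ of the empirical one at $\xi_1,\dots,\xi_N$.

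Choose any accepted model of least budget. For a finite $s\le S$, let $\hat p_k$ be the density of the first $s$ noisy coordinates of its $k$-th component, including the weight. Output any SNO within $1/N$ of $(\hat p_k)_k$ on $[-N,N]^s$.

**Rule II (accurate samples).** Here $S<\infty$, and the data satisfy $|z_i-Eu_i|\le\varepsilon$ for a known $\varepsilon\ge0$. The perturbations are otherwise arbitrary.

Let $\mathcal I_b$ consist of the maps $g:Q_n\to\mathbb R^S$, $1\le n\le S$, that are holomorphic and bounded by $b$ on the complex $1/b$-neighborhood of $Q_n$ and satisfy $|Dg(t)v|\ge|v|/b$ on $Q_n$. Divide each cube into equal cells, with $\lceil N^{1/(2S)}\rceil$ cells per side.

A *fit of budget $b$* consists of decoders $g_k\in\mathcal I_b$ on cubes $Q_{n_k}$, labels $k_i$ and codes $t_i$ such that
$$\max_i|g_{k_i}(t_i)-z_i|\le\varepsilon,\qquad \sum_{k,J}p_{k,J}\log\frac{p_{k,J}}{\pi(J)}\le b. \tag{1}$$
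Here $p_{k,J}$ is the fraction of indices with $k_i=k$ and $t_i$ in the cell $J$. The entropy bound prevents a decoder from absorbing a class of lower dimension.

Choose any fit of least budget. Let $\Delta_k(z)$ be the reconstruction error of $z$ under $g_k$, defined in (A.1). Output an SNO with
$$|\hat f_k+\Delta_k+n_k\eta|\le\eta/4,\qquad \eta=e^{-\lceil N^{1/\max_k n_k}\rceil}+\varepsilon^a. \tag{2}$$
The small exponent $a>0$ is the only tuning parameter. When $\varepsilon\le e^{-N}$, the term $\varepsilon^a$ is omitted.

## 3. Universal Discovery

**Theorem 1 (The Sensor Threshold).**

1. *Let $F_1,\dots,F_K$ be pairwise distinct finite-parameter families of dimension at most $d$. For every finite $S\ge d+1$, almost every choice of $S$ sensors resolves the classes.*
2. *For every $d\ge1$ there are two classes, from distinct $d$-dimensional families, that no $d$ sensors resolve.*
3. *Let the $F_k$ be arbitrary analytic families, pairwise separated by laws of order at most $m$, and let $\mathcal H$ embed continuously in $C^m(\mathcal X)$. Then every dense sequence of sensors resolves the classes.*

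**Theorem 2 (Universal Discovery).** *Suppose that the sensors resolve the classes. Let $R_s^*$ be the Bayes error for predicting the label from the first $s$ noisy values. For every $\sigma>0$ and every finite $s\le S$, the SNOs of Rule I satisfy*
$$\operatorname{err}(\hat f_N)\longrightarrow R_s^*\quad\text{almost surely}.$$
*If $S<\infty$, then $R_S^*\to0$ as $\sigma\to0$. If the sensors are dense, then $R_s^*\to0$ as $s\to\infty$ for every fixed $\sigma$.*

For rates we need a regularity condition. Call the problem *regular* if $S<\infty$, the sensors resolve the classes, and each $f_k=EF_k$ is an immersion of a cube $Q_{d_k}$ with $d_k\ge1$. Put $d=\max_kd_k$. If the $F_k$ are distinct finite-parameter families that are immersions into $\mathcal H$, then almost every choice of $2d$ sensors gives a regular problem (Section A.2, Step 5).

**Theorem 3 (Discovery at a Stretched Exponential Rate).** *Consider a regular problem and a sufficiently small $a>0$. There are $c,C>0$ such that, with probability at least $1-Ce^{-cN}$, every fit of least budget yields an SNO of size polynomial in $N$ with*
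$$\operatorname{err}(\hat f_N)\le C\big(e^{-cN^{1/d}}+\varepsilon^c\big).$$
*Test inputs may also be perturbed by $\varepsilon$. The same constants work for all maps sufficiently close to the $f_k$ on a fixed complex neighborhood of their cubes.*

For $0<\beta<1$, let $\mathcal P_\beta$ be the set of problems with $S=d+1$, two equally weighted classes, uniform parameters in $Q_d$, and
$$f_1(\theta)=(\theta,p(\theta)),\qquad f_2(\theta)=(\theta,p(\theta)+\theta_1-\tau).$$
Here $|\tau|\le\beta$, and $p$ is a real polynomial with $|p|\le\beta$ on $D(0,2)$.

**Theorem 4 (Labels Do Not Improve the Rate).** *For small $\beta$, large $N$ and exact samples, the minimax expected error over $\mathcal P_\beta$ lies between $e^{-CN^{1/d}}$ and $e^{-cN^{1/d}}$. The upper bound uses no labels. The lower bound holds even if all training labels are revealed.*

**Theorem 5 (Exact Recovery in Polynomial Time).** *Algorithm 1 uses $N^{O(S)}$ arithmetic operations and comparisons. For every regular problem with exact samples, almost surely for all large $N$, it labels all $N$ functions correctly up to renumbering. It also outputs an SNO of polynomial size with error at most $e^{-cN^{1/d}}$.*

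Exact labels give a learned, two-sided version of the set convergence in [1]. Suppose that the training functions can also be evaluated along a dense sequence $(x'_s)$. The sets
$$\hat C_k=\Big\{u\in\mathcal H:\min_{i\le N\text{ labeled }k}\ \max_{s\le N}|u(x'_s)-u_i(x'_s)|\le1/N\Big\}$$
are decision regions of an SNO, and they almost surely converge to $C_k$ in the full Kuratowski sense. Indeed, the samples of class $k$ become dense in $C_k$. Conversely, since $C_k$ is compact, any subsequential limit of points of $\hat C_k$ agrees with a member of $C_k$ at every $x'_s$, and so equals it.

## 4. An Illustration: The ODE-6 Benchmark

The ODE-6 benchmark of [1] observes the first coordinate $u$ of six families.

1. $u''=-k\sin(k\pi x)$ with zero boundary values.
2. $u''+\lambda e^u=0$ with zero boundary values and $0\le\lambda\le3.5$.
3. $(u,v)'=(au+bv,\ cu+dv)$, started at $(1,1)$.
4. The same system with forcing $(\sin\omega t,\cos\omega t)$.
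5. $(u,v)'=(\alpha u-\beta uv,\ \delta uv-\gamma v)$, started at $(10,5)$.
6. $u''=\mu(1-u^2)u'-u+A\cos\omega t$, started at $(u,u')=(1,0)$.

We use the parameter ranges of [1], truncate the Gaussian coefficients of family 3 to a box, and take the lower solution branch in family 2. Time is rescaled to $[0,1]$, and amplitudes are not normalized. The parameter densities may be arbitrary bounded functions, so each class may consist of several disconnected subclasses.

**Corollary 1.** *These six families are pairwise distinct. For almost every choice of six observation times and every Gaussian noise level, Rule I attains the Bayes error in the limit.*

## 5. Related Work

### 5.1 Functional Data Clustering

Delaigle, Hall and Pham [3] obtain asymptotically perfect clustering of curves by projections, under conditions on the mean functions. Mixtures of linear dynamical systems can be learned with finite-sample guarantees [4, 5, 6]. There a cluster is one linear system, whereas ours is an unknown nonlinear family with random parameters. Aragam, Dan, Xing and Ravikumar [7] study Bayes-optimal clustering of nonparametric mixtures under a separation condition between components.

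### 5.2 Multi-Manifold and Deep Clustering

Fitting one manifold per cluster goes back at least to Souvenir and Pless [8]. The closest guarantees concern intersecting smooth manifolds [9, 10, 11] and strata of different dimensions [12]. These methods use local geometry, which cannot decide how separated pieces of equal dimension belong together. Generalized PCA [13] does join separated pieces, for linear subspaces, and our results can be viewed as an analytic counterpart of it. Kivva, Rajendran, Ravikumar and Aragam [14] use analytic continuation of Gaussian densities to identify generative models with piecewise affine decoders.

### 5.3 Operator Learning and Sampling Theory

The SNO architecture and the question studied here come from [1]. Sontag [15] proved that $2d+1$ generic experiments identify the parameters of a *known* analytic model. Step 5 of Section A.2 uses his dimension count. Theorem 1 needs a different argument, because the unknown model ranges over an infinite-dimensional set. We adapt the method of Hartogs and Siciak for separately analytic functions [16].

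Our other tools are classical. They are Cartan-type sublevel estimates [17], selection of the first compact model compatible with the data (compare [18]), and empirical Christoffel functions [19].

## 6. Conclusion

For analytic models, unlabeled point samples determine the functional clusters, even when these are disconnected or intersect. We found the sharp number of sensors, and the optimal order of the error exponent for regular problems.

The results have limits. The number $K$ must be known, and Theorem 2 gives no rate. The constants in Theorems 3 and 5 come from compactness and may be very large, since analytic continuation is ill-conditioned. We make no claim about the contrastive loss of [1] or about its ODE-4 benchmark, whose vector fields are not analytic.

## Appendix A. Proofs

Constants $c,C>0$ may change from line to line. For finite $S$ the map $E:\mathcal H\to\mathbb R^S$ is onto. Hence every $\mathbb R^S$-valued analytic family has the form $EG$ and may be used in Definition 3.

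### A.1 Proof of Auxiliary Results

*Proof of Proposition 1.* Suppose that $F$ and $F'$ are linked and that $F$ satisfies a law. Every chart of $F$ satisfies it, and the identity persists under analytic continuation. It therefore holds on a chart of $F'$, hence on an open set of parameters of $F'$, hence on all of $F'$. The argument is symmetric in $F$ and $F'$. ∎

**Lemma 1 (Rigidity and Compactness).**

- (a) *Let $W\subset Z_b$ be open and convex. A holomorphic function on $W$ that vanishes on a subset of $\Theta\cap W$ of positive measure vanishes identically.*
- (b) *Let $p:\Theta\to\mathbb R^n$ be analytic, with largest rank $m$. The rank is $m$ almost everywhere. The measure $p_\#\pi$ is absolutely continuous if $m=n$, and singular to Lebesgue measure otherwise.*
- (c) *$\mathcal G_b$ is compact for uniform convergence on $\Theta\times\mathcal X$.*

*Proof.* (a) The set $\Theta\cap W$ is a countable union of boxes, each restricting finitely many coordinates. Choose one in which the zero set has positive measure. For every $n$, each section of the zero set in the first $n$ variables is null or full. By Kolmogorov's zero-one law, the zero set has full measure in the box, and by continuity it contains the box. Fix $\theta$ in the box. The identity theorem gives vanishing on the convex sets $W\cap(\theta+\mathbb C^n)$, whose union is dense in $W$.

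(b) Apply (a) to the minors of $Dp$. If $m=n$, Fubini's theorem and a change of variables in $n$ coordinates give absolute continuity. If $m<n$, all larger minors vanish on $O_b$. By the constant rank theorem, the points of rank $m$ are mapped into countably many $m$-dimensional submanifolds.

(c) Cauchy's estimates make the maps locally equi-Lipschitz on the separable set $O_b$. A diagonal argument gives a subsequence converging weakly at every point, and the limit lies in $\mathcal G_b$ by Vitali's theorem. The functions $G(\theta)(x)$ are equicontinuous on $\Theta\times\mathcal X$ because $\kappa$ is continuous. Hence they converge uniformly. ∎

**Lemma 2 (Identifiability).** *Suppose that the sensors resolve the classes. Then the $\nu_k$ are mutually singular. If $G_1,\dots,G_K$ are analytic, $\lambda_k\ll\pi$, and the measures $\alpha_k=(EG_k)_\#\lambda_k$ satisfy $\sum\alpha_k=\sum\nu_k$, then $\alpha_k=\nu_k$ after renumbering.*

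*Proof.* Taking $G=F_k$ in Definition 3 gives the first claim. Choose disjoint Borel sets $M_k$ carrying the $\nu_k$. Each $\nu_k$ is non-singular with some $\alpha_j$, and each $\alpha_j$ is non-singular with at most one $\nu_k$. This defines a bijection, which we take to be the identity. For $j\ne k$, the restriction of $\alpha_j$ to $M_k$ is both dominated by $\nu_k$ and singular to it, so it vanishes. Restricting $\sum\alpha_j=\sum\nu_j$ to each $M_k$ finishes the proof. ∎

For a real cube $B$, let $sB_{\mathbb C}$ be the concentric polydisc with $s$ times its radius.

**Lemma 3 (Propagation of Smallness).** *Let $B\subset\mathbb R^n$ be a cube, with volume normalized to one. Let $\varphi$ be holomorphic on $8B_{\mathbb C}$, with $|\varphi|\le1$ and $\sup_B|\varphi|=e^{-T}$.*

- (a) *The set $\{\theta\in B:|\varphi(\theta)|\le s\}$ has volume at most $Cs^{c/(1+T)}$, where $c,C$ depend only on $n$.*
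- (b) *If this volume is at least $\alpha$, then $|\varphi|\le3s^\omega$ on $B\cup\frac12B_{\mathbb C}$, where $\omega=\omega(\alpha,n)\in(0,1]$.*

*Proof.* Take $B=Q_n$, and let $y\in B$ maximize $|\varphi|$. For real $v$ with $|v|=1$, the function $g(\zeta)=\varphi(y+\zeta v)$ is holomorphic for $|\zeta|<7$. By Jensen's formula it has at most $CT$ zeros $\zeta_j$ in $|\zeta|<4$. Dividing by their Blaschke product in this disc and applying Harnack's inequality gives
$$|g(\zeta)|\ge e^{-3T}\prod_j\frac{|\zeta-\zeta_j|}{6},\qquad|\zeta|\le2.$$
For small $c$, Hölder's inequality yields $\int_0^2|g|^{-c/(1+T)}\le C$. Integration in polar coordinates about $y$ and Markov's inequality prove (a).

Under the hypothesis of (b), part (a) gives $1+T\ge\omega_1\log(1/s)$ with $\omega_1=\omega_1(\alpha,n)>0$. This is the bound on $B$. For $x+iy\in\frac12B_{\mathbb C}$, apply the two-constants theorem to $\zeta\mapsto\varphi(x+\zeta y)$ on $\{|\zeta|<15\}\setminus[-1,1]$ at $\zeta=i$. It gives $|\varphi(x+iy)|\le e^{-\omega_0T}$ for an absolute $\omega_0>0$. ∎

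**Lemma 4 (Smallness on Samples).** *In a regular problem, fix $k$, a cube $B\subset\mathbb R^{d_k}$ and $\alpha>0$. With probability at least $1-Ce^{-cN}$, the following holds for all $s\ge0$ and all holomorphic $\varphi$ bounded by one on $8B_{\mathbb C}$. If $|\varphi(\theta_i)|\le s$ for at least $\alpha N$ indices with $\ell_i=k$ and $\theta_i\in B$, then*
$$\sup_B|\varphi|\le C\big(s^c+e^{-cN^{1/d_k}}\big).$$

*Proof.* The sets $\{\theta\in B:|P(\theta)|\le s'\}$, with $P$ a polynomial of degree at most $m$, have VC dimension at most $V=(2m+1)^{d_k}$. For $V\le N$, the Vapnik–Chervonenkis inequality [20, Chapters 12–13] bounds the probability of a uniform deviation above $t$ by $8(eN/V)^Ve^{-Nt^2/32}$. Take $t=\alpha/2$ and $m=\lfloor c_1N^{1/d_k}\rfloor$ with $c_1$ small. The bound is then at most $Ce^{-cN}$.

Outside this event, let $P$ be the Taylor polynomial of $\varphi$ of degree $m$ at the center of $B$, so that $|P-\varphi|\le8^{-m}$ on $B$. The set $\{|P|\le s+8^{-m}\}$ has $\rho_k\pi$-measure at least $\alpha/2$. Its volume is bounded below because $\rho_k$ is bounded. On it $|\varphi|\le s+2\cdot8^{-m}$, so Lemma 3(b) applies. ∎

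### A.2 Proof of Theorem 1

For part 1 it suffices to treat two classes $j,k$. We may also discard sensors, since measures with mutually singular projections are mutually singular.

#### Step 1 - Unequal Dimensions

Let $F$ have dimension $n$. At a point of largest rank, the range of $DF$ contains $n$ linearly independent analytic functions $v_1,\dots,v_n$. The determinant $\det(v_i(x_s))$ is analytic and not identically zero. Thus, for almost all $x_1,\dots,x_n$, the sampled family has largest rank $n$.

Suppose that $F_k$ has dimension $n$ and $F_j$ has smaller dimension. On the first $n$ sensors, $\nu_k$ is absolutely continuous and $\nu_j$ is singular. By Lemma 1(b), every $(EG)_\#\pi$ is singular to one of them.

#### Step 2 - A Bad Sensor Produces a Continuation

Now let both dimensions be $n$, and use $n+1$ sensors.

The non-resolving sensor choices form a measurable set. Indeed, the total mass of the minimum of two measures is weakly upper semicontinuous. By Lemma 1(c), the choices for which some $G\in\mathcal G_b$ shares mass at least $1/b$ with both classes form a closed set. Take the union over $b$.

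Fix $x_1,\dots,x_n$ at which both sampled families have largest rank $n$. Call $x\in(0,1)^q$ *bad* if $x_1,\dots,x_n,x$ do not resolve the two classes. By Fubini's theorem, it suffices to show that the bad points form a null set.

By the constant rank theorem, almost every parameter of $F_j$ is covered by one of countably many charts $A$ with $A(z,x_s)=z_s$ for $s\le n$. Choose charts $A'$ for $F_k$ in the same way. These charts do not depend on $x$. The measures $\nu_j$ and $\nu_k$ are carried by the graphs of the functions $A(\cdot,x)$ and $A'(\cdot,x)$, respectively.

We claim that for each bad $x$, some $A(\cdot,x)$ continues analytically to some $A'(\cdot,x)$ along a path in $\mathbb C^n$.

Let $(p,g):O_b\to\mathbb C^n\times\mathbb C$ be a sampled family whose law is non-singular with both classes. By Lemma 1(b), $p$ has rank $n$ almost everywhere. For some chart $A$, the identity $g=A(p,x)$ holds on a set of positive measure. By Lemma 1(a), it holds on a complex ball about a point $\theta\in\Theta$ where $p$ has rank $n$. Similarly, $g=A'(p,x)$ near such a point $\theta'$.

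Choose a linear map $L:\mathbb C^n\to Z_b$ with $Dp(\theta)L$ and $Dp(\theta')L$ both invertible. Put $\theta_\zeta=\theta+\zeta(\theta'-\theta)$. The set $\{\zeta\in\mathbb C:\theta_\zeta\in O_b\}$ is open and convex, and $\det(Dp(\theta_\zeta)L)$ has only isolated zeros in it. Join $0$ to $1$ by a simple arc avoiding them.

The implicit function theorem gives a unique small holomorphic solution $v(\zeta,z)$ of $p(\theta_\zeta+Lv)=z$ on a connected neighborhood of the curve $(\zeta,p(\theta_\zeta))$. Set
$$h(\zeta,z)=g\big(\theta_\zeta+Lv(\zeta,z)\big).$$
Near the start of the curve $h=A(z,x)$, so $\partial_\zeta h\equiv0$. Near its end $h=A'(z,x)$. The germs $h(\zeta,\cdot)$ therefore form the required continuation.

#### Step 3 - Making the Continuation Analytic in the Sensor

The continuations just found could depend arbitrarily on $x$. Suppose that the bad points have positive measure. We show that the families are then linked.

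Let $\omega=\omega(1/2,q)$ be as in Lemma 3, and put $\Lambda=4^{1/\omega}$. Subdivide each continuation into sufficiently small steps. For each bad $x$ this gives polydiscs $D_0,\dots,D_m\subset\mathbb C^n$ and $x\in U\subset\mathbb C^q$ with rational data, an integer $M$, and functions $h_{l,x}$ with the following properties.

- Each $h_{l,x}$ is holomorphic and bounded by $M$ on the dilate $\Lambda D_l$.
- $D_{l+1}\subset2D_l$, and $h_{l+1,x}=h_{l,x}$ on $D_{l+1}$.
- $D_0$ and $D_m$ have real centers, and $A,A'$ are bounded and holomorphic on $D_0\times U$ and $D_m\times U$, respectively.
- $h_{0,x}=A(\cdot,x)$ on $D_0$, and $h_{m,x}=A'(\cdot,x)$ on $D_m$.

There are countably many choices of charts, polydiscs and $M$. For each choice, the set $Y$ of real $x\in U$ that admit such functions is relatively closed, by Montel's theorem. One of these sets has positive measure. Let $x_0\in Y$ be a density point.

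We construct neighborhoods $U_l$ of $x_0$ and bounded holomorphic functions $H_l$ on $D_l\times U_l$ with $H_l(\cdot,x)=h_{l,x}$ for $x\in Y\cap U_l$. Start with $H_0=A$.

Given $H_l$, bounded by $M'\ge M$, expand it as $\sum_iP_i(z,x)$, where $P_i$ is homogeneous of degree $i$ in $z$ about the center of $D_l$. For $z\in D_l$, Cauchy's estimates give
$$|P_i(z,x)|\le M'\quad(x\in U_l),\qquad |P_i(z,x)|\le M'\Lambda^{-i}\quad(x\in Y\cap U_l).$$
Choose a cube $B$ centered at $x_0$, at least half filled by $Y$, with $8B_{\mathbb C}\subset U_l$. Put $U_{l+1}=\frac12B_{\mathbb C}$. Lemma 3(b), applied in the variable $x$, gives $|P_i|\le3M'4^{-i}$ on $D_l\times U_{l+1}$.

By homogeneity, the series converges to a bounded holomorphic function on $2D_l\times U_{l+1}$. For $x\in Y$ its sum is $h_{l,x}$. Let $H_{l+1}$ be its restriction to $D_{l+1}\times U_{l+1}$.

Finally, $H_m(\cdot,x)=A'(\cdot,x)$ for a set of real $x$ of positive measure, so $H_m=A'$ identically. Thus $A$ continues to $A'$ jointly in $(z,x)$, which contradicts distinctness. This proves part 1.

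#### Step 4 - Parts 2 and 3

On $[0,1]$, take $F_1(\theta)(x)=\sum_{i=1}^d\theta_ix^{i-1}$ and $F_2=F_1+2^{-d}x^d$, with uniform parameters. The law $u^{(d)}=0$ separates them. At any $d$ sensors, $x^d$ agrees with $x^d-\prod_s(x-x_s)$, which has degree below $d$ and coefficients at most $2^d$ in modulus. Hence $EF_2(\theta)=EF_1(\theta+v)$ for some $|v|\le1$. The sampled classes are not mutually singular, so they are not resolved. Their common mass can be assigned to either class without changing the data.

For part 3, suppose that a law holds on $F_j$ and fails at the point $x$ for some member of $F_k$. Its left side at $x$ is an entire functional $\Psi(u)$. By Lemma 1(a), every $G_\#\pi$ is carried either by $\{\Psi=0\}$ or by its complement. These two sets carry classes $j$ and $k$, respectively. A dense sequence of sensors makes $E$ a continuous injection, and such a map preserves mutual singularity by the Lusin–Souslin theorem. ∎

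#### Step 5 - Generic Regularity

Let $F_k$ be a finite-parameter immersion of $Q_{d_k}$. The pairs $(\theta,v)$, with $\theta$ near the cube and $\|v\|_2=1$, form an analytic manifold of dimension $2d_k-1$.

Suppose that the pairs for which $DF_k(\theta)v$ vanishes at all sensors chosen so far are covered by countably many connected analytic submanifolds. Pick one pair in each. For almost every next sensor $x$, the value $(DF_k(\theta)v)(x)$ is nonzero at all the picked pairs. Its zero set in each submanifold is then covered by countably many analytic submanifolds of smaller dimension. After $2d_k$ sensors no pair remains, so $EF_k$ is an immersion. Since $2d\ge d+1$, part 1 also applies. ∎

### A.3 Proof of Theorem 2

By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely the true model is accepted for all large $N$. On this event the selected budgets are eventually bounded.

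Take any subsequence. Along a further subsequence the budget is constant, the decoders converge uniformly by Lemma 1(c), the latent densities converge weak-$*$ in $L^\infty(\pi)$, and the noise levels converge to some $\sigma'>0$. The limit model has the true characteristic function at every $\xi_l$, so it has the true noisy law.

We have $\sigma'=\sigma$. Otherwise, cancelling the smaller Gaussian factor would express a compactly supported first marginal as a convolution with a non-degenerate Gaussian. Cancelling the common factor now shows that the noiseless laws agree. By Lemma 2, their components agree after renumbering.

Consequently $\hat p_k$, and hence $\hat f_k$, converges pointwise to the true weighted class density $p_k$. At each $y$, the predicted label eventually maximizes $p_k(y)$. By dominated convergence, the error tends to $1-\int\max_kp_k=R_s^*$. Since the subsequence was arbitrary, the whole sequence converges.

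For finite $S$, choose disjoint compact sets carrying all but an arbitrarily small part of each $\nu_k$. Assigning a point to the nearest set shows that $R_S^*\to0$ as $\sigma\to0$.

For dense sensors, averaging the noisy values along a sequence of sensors converging to $x$ recovers $u(x)$ almost surely. Thus the full noisy sequence determines $u$, and hence the label. Martingale convergence gives $R_s^*\to0$. ∎

### A.4 Proof of Theorem 3

By enlarging $C$, we may assume that $N$ is large and $\varepsilon$ is small.

#### Step 1 - The Budget Is Bounded

Use the true maps, labels and parameters in (1), and let $p^*_{k,J}$ be the true cell probabilities. The entropy is at most $\mathrm{KL}(p\|p^*)+\log\max_k\|\rho_k\|_\infty$. There are $O(\sqrt N)$ cells, so the method of types gives
$$\mathbb P\big(\mathrm{KL}(p\|p^*)>1\big)\le(N+1)^{O(\sqrt N)}e^{-N}.$$
With probability at least $1-Ce^{-cN}$, the least budget is therefore at most a constant $b_*$. It suffices to treat each $b\le b_*$ separately.

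#### Step 2 - Local Autoencoders

Let $g\in\mathcal I_b$ be defined on $Q_n$, let $t\in Q_n$, and let $T$ be the Moore–Penrose inverse of $Dg(t)$. The map $t'\mapsto T(g(t')-g(t))$ has identity derivative at $t$ and uniformly bounded second derivatives nearby. It therefore has a holomorphic inverse $\psi$ on a polydisc of fixed radius, with values in $D(t,1/(2b))$. Put
$$R_{g,t}(z)=z-g\big(\psi(T(z-g(t)))\big).$$
There are $r,h\in(0,1]$, depending only on $b$ and $S$, such that:

- $R_{g,t}$ is holomorphic and bounded by one on $D(g(t),4r)$, is real at real points, and depends continuously on $g$;
- if $t'\in Q_n$ and $|t'-t|\le h$, then $|g(t')-g(t)|\le r/4$ and $R_{g,t}(g(t'))=0$.

Fix a finite $h$-net $\mathcal T_n$ of each $Q_n$. Define
$$\Delta_k(z)=\min_{t\in\mathcal T_{n_k}}\big(|R_{g_k,t}(\bar z)|+|z-\bar z|\big), \tag{A.1}$$
where $\bar z$ is $z$ clipped coordinatewise to the real cube of radius $r$ about $g_k(t)$. These functions are $C$-Lipschitz.

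Minima, maximum norms and clipping are exact ReLU operations. On the clipping cube, $R_{g_k,t}$ is within $\eta/8$ of a Taylor polynomial of degree $O(N)$. A ReLU network of size $O(\log(1/\epsilon))$ multiplies two bounded numbers to accuracy $\epsilon$ [21, Proposition 3]. Hence (2) is achieved by an SNO of size polynomial in $N$.

#### Step 3 - Each Decoder Captures One Class

Cover the support of $\rho_k\pi$ by a finite collection $\mathcal B_k$ of cubes centered in that support. Take them so small that $f_k$ is holomorphic on each $8B_{\mathbb C}$ and maps it onto a set of diameter at most $r/4$. Each cube has positive mass. The same cubes can be used for all sufficiently small perturbations of $f_k$.

**Lemma 5.** *There is $\delta>0$ with the following property. Suppose that $N\ge1/\delta$, that $\varepsilon\le\delta$, and that the empirical law of $(\ell_i,\theta_i)$ is within $\delta$ of the true law in the Prokhorov metric. Then every fit of budget $b$ can be renumbered so that:*

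- (a) *$n_k=d_k$ for all $k$.*
- (b) *Every $B\in\mathcal B_k$ contains $\theta_i$ for at least $\delta N$ indices with $\ell_i=k_i=k$.*
- (c) *If $j\ne k$, $d_j\le d_k$, $B\in\mathcal B_k$, $t\in\mathcal T_{d_j}$ and $\operatorname{dist}(g_j(t),f_k(B))\le2r$, then $\sup_B|R_{g_j,t}\circ f_k|\ge\delta$.*

*This remains true if the $f_k$ are perturbed by at most $\delta$ on a fixed complex neighborhood. Moreover, if such a fit exists, then for the unperturbed problem there are deterministic $g_k^*\in\mathcal I_b$ that satisfy (a) and (c) and whose images contain $\operatorname{supp}\nu_k$.*

*Proof.* Otherwise, take a sequence of counterexamples with $\delta\to0$. After passing to a subsequence, the $n_k$ are constant and the decoders converge to some $g_k^*\in\mathcal I_b$. We may also assume that the empirical laws of $(\ell_i,\theta_i,k_i,t_i)$ converge to the law of a random vector $(\ell,\theta,\ell',t)$. Then $(\ell,\theta)$ has the true law, and $f_\ell(\theta)=g^*_{\ell'}(t)$ almost surely.

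The entropy bound makes the histogram densities of $(k_i,t_i)$ uniformly integrable, and the cells shrink to points. So the law of $(\ell',t)$ is absolutely continuous on each latent cube. By Lemma 2, after renumbering, $g_k^*$ maps its $k$-th part to $\nu_k$. In particular its image contains $\operatorname{supp}\nu_k$. Mutual singularity of the $\nu_k$ gives $\ell'=\ell$ almost surely.

The nonzero measure $\nu_k$ is the image of an absolutely continuous measure under immersions of dimensions $d_k$ and $n_k$. These dimensions therefore agree, which gives (a). The portmanteau theorem, applied to the open event $\{\ell=\ell'=k,\ \theta\in\operatorname{int}B\}$, gives (b) far enough along the sequence.

Suppose that $R_{g_j^*,t}\circ f_k\equiv0$ on $B$ for indices as in (c). Then $f_k=g_j^*\circ\chi$ on $B$, for an analytic map $\chi$ into the enlarged cube $Q'=(1+\frac1{2b})Q_{d_j}$. Since $f_k$ is an immersion and $d_j\le d_k$, the dimensions are equal and $\chi$ is a local diffeomorphism on $B\cap Q_{d_k}$. Both $\nu_j$ and a nonzero part of $\nu_k$ are then absolutely continuous with respect to the image under $g_j^*$ of Lebesgue measure on $Q'$. This contradicts Definition 3.

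The finitely many suprema in (c) are thus positive for $g^*$. By continuity, (c) holds far enough along the sequence. All the conclusions then hold, a contradiction. ∎

The hypothesis on the empirical law fails with probability at most $Ce^{-cN}$, by Hoeffding's inequality on a fine finite partition.

#### Step 4 - From Coarse to Exponential Accuracy

We prove two estimates:
$$\Delta_k\le C\big(\varepsilon^c+e^{-cN^{1/d_k}}\big)\quad\text{on }\operatorname{supp}\nu_k, \tag{A.2}$$
$$\nu_k\{\Delta_j\le s\}\le C(s+e^{-N})^c\quad\text{for }j\ne k,\ d_j\le d_k,\ s>0. \tag{A.3}$$

Fix $B\in\mathcal B_k$. Among the indices in Lemma 5(b), at least $\delta N/\#\mathcal T_{d_k}$ have codes within $h$ of a single net point $t$. For these indices $|f_k(\theta_i)-g_k(t_i)|\le2\varepsilon$. Hence $f_k(8B_{\mathbb C})\subset D(g_k(t),r)$ and $|R_{g_k,t}(f_k(\theta_i))|\le C\varepsilon$. Lemma 4, applied to each coordinate of $R_{g_k,t}\circ f_k$, proves (A.2).

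For (A.3) we may assume $s\le r$. Let $\theta\in B\in\mathcal B_k$ and $\Delta_j(f_k(\theta))\le s$. For some net point $t$,
$$|f_k(\theta)-g_j(t)|\le2r,\qquad|R_{g_j,t}(f_k(\theta))|\le Cs.$$
The map $R_{g_j,t}\circ f_k$ is holomorphic and bounded by one on $8B_{\mathbb C}$. By Lemma 5(c), one of its coordinates has supremum at least $\delta$ on $B$. Lemma 3(a), summed over the finitely many pairs $(B,t)$, proves (A.3).

#### Step 5 - The Error of the SNO

Suppose that an $\varepsilon$-perturbation of $z\in\operatorname{supp}\nu_k$ receives the label $j\ne k$. By (2),
$$\Delta_j(z)+(d_j-d_k)\eta\le\Delta_k(z)+C\varepsilon+\eta/2.$$
If $d_j>d_k$, then $d_k\le d-1$. For small $a$, (A.2) gives $\Delta_k(z)+C\varepsilon<\eta/2$, a contradiction. This also holds when $\varepsilon\le e^{-N}$ and the term $\varepsilon^a$ is omitted.

So $d_j\le d_k$, and $\Delta_j(z)\le C(e^{-cN^{1/d}}+\varepsilon^c)$. Now (A.3) gives the error bound. All constants are uniform under the perturbations allowed in Lemma 5. ∎

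### A.5 Proof of Theorem 4

For $p=0$ and $\tau=0$, the classes lie in two different hyperplanes and are resolved by Lemma 1(a). The upper bound follows from the uniformity in Theorem 3.

For the lower bound, first measure the error without renumbering. Put $m=\lceil N^{1/d}\rceil$ and $B=[-\beta/2,\beta/2]^d$. Let $(P_\alpha)$ be the tensor Legendre polynomials of degree at most $m$ in each variable, orthonormal for the uniform probability on $B$. There is $L=L(\beta,d)$ with $\sum_\alpha|P_\alpha|\le L^m$ on $D(0,2)$.

Draw $\tau$ uniformly from $[-\beta,\beta]$, and independently put
$$p=\beta(2L)^{-m}\sum_\alpha\gamma_\alpha P_\alpha,$$
with independent standard Gaussians $\gamma_\alpha$. The resulting problem lies outside $\mathcal P_\beta$ with probability at most $2(m+1)^de^{-4^m/2}$.

Reveal $\tau$ and the training labels. The data then give exactly the values of $p$ at the $N$ training parameters. Conditionally on the data, $p(\theta)$ is Gaussian with variance
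$$s(\theta)^2=\beta^2(2L)^{-2m}\sum_{P}P(\theta)^2,$$
where $P$ runs over an orthonormal basis of the polynomials in the span that vanish at the training parameters. This basis is non-empty, since $(m+1)^d>N$. Also $s\le\beta/2$. Hence the mean of $s$ over $B$ is at least the mean of $s^2$, which is at least $e^{-Cm}$.

At a test parameter $\theta$, the two labels give Gaussian last coordinates with variance $s(\theta)^2$ and means differing by $\theta_1-\tau$. When $|\theta_1-\tau|<s(\theta)$, every classifier errs with conditional probability at least $1/4$. For $\theta\in B$, this event has probability $s(\theta)/\beta$ over $\tau$. The average error is therefore at least $e^{-Cm}$. Removing the doubly exponentially small prior mass outside $\mathcal P_\beta$ preserves this bound.

Finally we allow renumbering. Let a classifier have error $R$ with its given numbering. Swap its outputs if it errs on one additional labeled sample. The new classifier has expected error $2\mathbb E[R(1-R)]\le2\mathbb E\min(R,1-R)$. The bound for $N+1$ samples completes the proof. ∎

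### A.6 Proof of Theorem 5

#### Step 1 - A Finite Seed Search

Apply Rule II to the first $n$ observations with $\varepsilon=e^{-n}$. Restrict the search to budgets at most $n$ and polynomial decoders of degree at most $n^2$, with coefficients and codes in $2^{-n^3}\mathbb Z$. This is a finite search, and membership in $\mathcal I_b$ is decidable by Tarski's theorem.

The Chebyshev expansions of the $f_k$ converge geometrically on a complex neighborhood of their cubes. Truncate and round them, and round each true parameter within its cell. For large $n$, on the event in Step 1 of Section A.4, this gives an admissible fit of bounded budget. The proof of Theorem 3 therefore applies to the restricted search.

Outside an event of probability $Cne^{-cn^{1/d}}$, the seed finds all the $d_k$ and labels observations $n+1,\dots,2n$ correctly. Its budget $b$ is bounded, and the maps $g_k^*$ of Lemma 5 exist for it.

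#### Step 2 - Refitting by Linear Algebra

Fix such a budget $b$, with its radius $r$ and maps $g_k^*$. Suppose that we have a block of $m$ independent observations with their true labels.

For each $y\in\frac r2\mathbb Z^S$ with $|y|\le b+1$, let $v(z)$ be the vector of monomials in $(z-y)/r$ of degree at most $m$ in each variable. Define
$$\Gamma_{k,y}(z)=v(z)^\top\Big(I+e^m\sum_iv(z_i)v(z_i)^\top\Big)^{-1}v(z),$$
where the sum runs over the observations of class $k$ with $|z_i-y|\le r/2$. Equivalently,
$$\Gamma_{k,y}(z)=\max\Big\{\varphi(z)^2:\ \varphi=\langle w,v\rangle,\ \ \|w\|_2^2+e^m\sum_i\varphi(z_i)^2\le1\Big\}. \tag{A.4}$$
Replace (A.1) by
$$\Delta_k(z)=\min_y\big(\Gamma_{k,y}(\bar z)+|z-\bar z|\big), \tag{A.5}$$
where $\bar z$ is now clipped to the cube of radius $r/4$ about $y$. We verify (A.2) and (A.3) with $N=m$ and $\varepsilon=0$, outside an event of probability $Ce^{-cm}$.

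Let $z=f_k(\theta)\in\operatorname{supp}\nu_k$ with $\theta\in B\in\mathcal B_k$, and choose $y$ within $r/4$ of $z$. Then $f_k(8B_{\mathbb C})$ lies within $r/2$ of $y$, where every competitor $\varphi$ in (A.4) is bounded by a constant. Also $|\varphi(f_k(\theta_i))|\le e^{-m/2}$ at all class-$k$ parameters in $B$. With the stated probability there are at least $cm$ of these. Lemma 4 gives (A.2).

For (A.3), define the deterministic function
$$\varphi_y=\prod_{t}\ \sum_{s=1}^S\big(R_{g_j^*,t}\big)_s^2,$$
where the product runs over $t\in\mathcal T_{d_j}$ with $|g_j^*(t)-y|\le r$. It is bounded and holomorphic on $D(y,3r)$. It vanishes at every point of $\operatorname{supp}\nu_j$ within $r/2$ of $y$, because that support lies in the image of $g_j^*$.

The Taylor truncation of $\varphi_y$ has a bounded coefficient vector, and its error is at most $C6^{-m}$ within $r/2$ of $y$. A fixed multiple of it is thus admissible in (A.4) for class $j$, and
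$$\Gamma_{j,y}(\bar z)^{1/2}\ge c|\varphi_y(\bar z)|-Ce^{-m}.$$
Suppose that $\theta\in B\in\mathcal B_k$ and $\Delta_j(f_k(\theta))\le s\le r/4$. Then, for some $y$,
$$|f_k(\theta)-y|\le r/2,\qquad|\varphi_y(f_k(\theta))|\le C(\sqrt s+e^{-m}).$$
By property (c) of $g_j^*$, no factor of $\varphi_y\circ f_k$ vanishes identically on $B$, so neither does the product. Lemma 3(a) gives (A.3).

Step 5 of Section A.4 now shows that an SNO satisfying (2) for the scores (A.5) has error at most $Ce^{-cm^{1/d}}$. Each $\Gamma_{k,y}$ is a polynomial whose coefficients are bounded by $m^{O(S)}$ and are found by one matrix inversion. By [21], the SNO is constructed in $m^{O(S)}$ operations.

#### Step 3 - Self-Training

For dyadic $m$, consider the SNO of Step 2 built from the *true* labels of observations $m+1,\dots,2m$. The probability that it mislabels any of the other observations among the first $4m$ is at most $Cme^{-cm^{1/d}}$.

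These probabilities, and those of Step 1, are summable over dyadic sizes and the finitely many relevant budgets. By the Borel–Cantelli lemma, almost surely all sufficiently large seeds and blocks succeed, and the corresponding error bounds hold.

Each seed search terminates, so the seed size in Algorithm 1 tends to infinity with $N$. By induction, for large $N$ every label used by the algorithm is true, up to the renumbering fixed by the seed. The last block has more than $N/4$ elements. This gives exact recovery and the error bound. There are $O(\log N)$ refits, each costing $N^{O(S)}$ operations. ∎

### A.7 Proof of Corollary 1

Each family is finite-parameter with dimension at most five. For family 2, this follows from the analytic implicit function theorem, since $3.5$ is below the turning point of the lower branch. It remains to separate each pair by a law. All the laws below are invariant under rescaling of time.

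In families 4–6, the Taylor coefficients at time zero are polynomials in the parameters. A polynomial law valid on the parameter box is therefore valid near time zero for all real parameters. We may thus refute it at any parameter value.

Put $W_n(u)=\det(u^{(i+j)})_{0\le i,j\le n}$. For analytic $u$, this vanishes identically exactly when $u$ solves a constant-coefficient linear equation of order at most $n$. In that case $u$ is an exponential polynomial.

**The law $W_4(u)=0$ holds on families 1, 3, 4 and fails on 2, 5, 6.** The first assertion follows from the equations. For the second:

- In family 2 with $\lambda>0$, if $u$ were an exponential polynomial, then $e^u=-u''/\lambda$ would have exponential type. This forces $u$ to be affine, which is impossible.
- Family 5 contains $10\exp(e^{-t}-1)$, which is not of exponential type.
- In family 6 with $\mu=1$ and $A=0$, we have $u''-u'+u=-(u^3)'/3$. A nonzero exponent $\lambda$ of largest modulus in $u$ would produce the exponent $3\lambda$ on the right side only. A polynomial solution is excluded by degrees and by $u(0)=1$.

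**Families 1, 3, 4.** The law $W_2(u'')=0$ holds on 1 and 3. It fails for $\frac32e^{-t}+\frac12(\sin t-\cos t)$, which belongs to 4. The law $W_2(u)=0$ holds on 3 and fails on 1 at $k=1/2$.

**Families 2, 5, 6.** The law $u'''=u'u''$ holds on 2. It fails for $10e^t$ in 5 and for $\cos t$ in 6. Eliminating $v$ in family 5 gives
$$uu''-u'^2=\delta u^2u'-\gamma uu'-\alpha\delta u^3+\alpha\gamma u^2.$$
So the Wronskian of $uu''-u'^2,\ u^2u',\ uu',\ u^3,\ u^2$ vanishes on 5. For $u=\cos t$ these five functions are linearly independent, so this law fails on 6.

Proposition 1 and Theorems 1 and 2 complete the proof. ∎

## Appendix B. Algorithm

**Algorithm 1: Discovering Analytic Clusters by Self-Training**

*Input:* exact samples $z_1,\dots,z_N\in\mathbb R^S$ and the number of classes $K$.

1. For $n=1,2,4,\dots\le N/4$, run the seed search of Section A.6 and construct its SNO. Stop after $N$ operations in total and keep the last completed seed. If there is none, return arbitrary labels.
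2. Record the seed's size $n$, budget and dimensions. Use its SNO to label observations $n+1,\dots,2n$, and set $m=n$.
3. Build the SNO (2) from the scores (A.5), using observations $m+1,\dots,2m$ and their current labels.
4. If $4m\le N$, use this SNO to label observations $2m+1,\dots,4m$, double $m$, and return to step 3.
5. Otherwise, use it to label every observation outside the current block.

*Output:* the labels and the last SNO.
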